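# EXPLAINABLE CLUSTERING IS AS HARD TO APPROXIMATE AS ITS PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clustering is explainable when it is given by a decision tree that has one leaf per cluster and tests one feature at a time. The worst-case loss caused by this restriction is the *price of explainability*. For $k$-means, it lies between $\Omega(k)$ and $O(k\log\log k)$. Gupta, Pittu, Svensson and Yuan asked whether an algorithm can do much better when it only competes against the best tree. They ruled out ratios below $(\frac12-o(1))\ln k$, which left an exponential gap.

We answer this question in the negative. We prove that explainable $k$-means is NP-hard to approximate within $(\frac13-\delta)k$ for every $\delta>0$. This holds even on data for which some tree is within a factor $1+o(1)$ of the best unconstrained clustering. For $k$-medians, we obtain hardness $(1-\delta)\ln k$, which is sharp when the centers are given. If $t$ additional leaves are allowed, $k$-means remains NP-hard to approximate within $\Omega(k/t)$.

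We then show that the price governs approximability, whatever its exact value $\rho(k)$ may be. A ratio $O(\rho(k))$ is achievable in time $f(k)$ times a polynomial, while no computable ratio $o(\rho(k))$ is, unless FPT = W[2].

## 1 INTRODUCTION

In medicine, marketing or public policy, the groups found by a clustering algorithm often have to be described to people who did not compute them. Nearest-center rules are poorly suited to this task, since each boundary may involve every feature. Dasgupta et al. [2020] therefore proposed to describe $k$ clusters by a decision tree with $k$ leaves, and to measure how much the clustering cost increases as a result.

For $k$-means, some datasets force an increase by a factor of order $k$, and no algorithm can help on these. Many datasets do admit a good tree, however, and a practitioner would like to find it whenever it exists. This is the *approximability* of explainable clustering. Three questions about it have remained open:

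(a) First, can the best tree for $k$-means be approximated within a factor significantly smaller than the price of explainability? The question is posed by Gupta et al. [2023], whose bounds allow anything from $\log k$ to $k\log\log k$.

(b) Second, for $k$-medians with given centers, the known hardness is only half of the ratio achieved by random thresholds. Which constant is right?

(c) Third, does the problem become much easier with a few additional leaves, or with a running time that depends arbitrarily on $k$?

Our answers all rest on one construction. We start from a dataset that is hard to explain and append features of negligible magnitude that name the cluster of each point. These features would make the data easy to explain, so we *lock* them: a tree can use them safely only after it has spelled out a solution to a hard combinatorial problem.

### 1.1 Outline and contributions

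Section 2 introduces the notation and reviews previous work. Section 3 presents the locking construction. Section 4 derives NP-hardness within $(\frac13-\delta)k$ for $k$-means (Theorem 4.1), within $(1-\delta)\ln k$ for $k$-medians (Theorem 4.2), and within $\Omega(k/t)$ for $k$-means with $t$ additional leaves (Theorem 4.3). Section 5 shows that the price determines the order of the best ratio achievable in fixed-parameter time (Theorems 5.1 and 5.2).

## 2 BACKGROUND

> **Outline.** Section 2.1 defines the problem and Section 2.2 reviews what is known. Section 2.3 shows how repeated points fix the centers of a clustering.

### 2.1 Trees and costs

Fix integers $p,z\ge1$ and write $\|\cdot\|$ for the $\ell_p$ norm. A dataset is a finite multiset $X\subset\mathbb R^d$, where $d$ is part of the input. The cost of a partition of $X$ is

$$\sum_{\text{parts }Q}\ \min_{\mu\in\mathbb R^d}\sum_{x\in Q}\|x-\mu\|^z .$$

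The case $p=z=2$ is $k$-means, and the case $p=z=1$ is $k$-medians. Without loss of generality, partitions keep identical points together.

**Definition 2.1.** *A* threshold tree *is a binary tree whose internal nodes carry* cuts $(i,\theta)$. *A point $x$ goes left if $x_i\le\theta$, and right otherwise. The cost of the tree is the cost of the partition induced by its leaves.*

Let $\mathrm{opt}_k(X)$ be the least cost of a partition into at most $k$ parts, and let $\mathrm{tree}_k(X)$ be the least cost of a threshold tree with at most $k$ leaves.

**Definition 2.2.** *The* price of explainability *$\rho(k)$ is the least number such that $\mathrm{tree}_k(X)\le\rho(k)\,\mathrm{opt}_k(X)$ for all $X$, in all dimensions. An algorithm has* ratio *$\alpha$ if it always returns a tree with at most $k$ leaves and cost at most $\alpha(k)\,\mathrm{tree}_k(X)$.*

Much of the literature works with *given centers*. In that version, $k$ distinct centers are part of the input, each leaf must contain exactly one of them, and each point is charged to the center of its leaf. We call the resulting sum the *anchored cost*. It is never smaller than the cost.

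### 2.2 Previous work

Dasgupta et al. [2020]:
: This work introduces the model. It bounds the price by $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means, with a lower bound $\Omega(\log k)$ for both.

Makarychev and Shan [2021], Gamlath et al. [2021], Esfandiari et al. [2022]:
: Together, these works place the price of $k$-means between $\Omega(k)$ and $O(k\log k)$. Gamlath et al. also give a polynomial upper bound whenever $z=p$. We reuse the centers of their lower-bound example in Section 4.1.

Makarychev and Shan [2022]:
: With $(1+\delta)k$ leaves in expectation, the loss for $k$-means drops to $O(\delta^{-1}\log^2k\log\log k)$.

Bandyapadhyay et al. [2022], Laber [2022]:
: The first work shows that finding the best tree is NP-hard and W[2]-hard, but polynomial in every fixed dimension. The second proves APX-hardness. Like the classical result of Hyafil and Rivest [1976], both reduce from covering problems, as we do.

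Gupta et al. [2023]:
: For $k$-medians with given centers, random thresholds lose an expected factor of at most $1+H_{k-1}$, where $H_{k-1}$ is the harmonic number. The price is $(1+o(1))\ln k$. For $k$-means, the authors obtain $O(k\log\log k)$. They prove hardness $(\frac12-o(1))\ln k$ for both objectives, which is the strongest earlier inapproximability result known to us. We borrow their use of repeated points and their hitting-set example.

Makarychev et al. [2025]:
: For $z=1$ and every fixed $p$, the price is polylogarithmic in $k$.

Turning a worst-case example into a hardness result is a familiar theme for integrality gaps [Raghavendra, 2008], although our proofs do not use that machinery.

### 2.3 Anchoring the centers

**Lemma 2.1.** *Let $Y$ consist of $n_0\ge1$ arbitrary points and of $W$ copies of each of $k$ points, called* anchors, *at mutual distance at least $\eta>0$. Let $B,\varepsilon>0$, let $\tau=\min(\eta/3,\varepsilon/n_0)$, and assume $W\ge B/\tau^z$. Then a partition of $Y$ of cost $\kappa<B$ puts distinct anchors in distinct parts. If it has at most $k$ parts, each part contains exactly one anchor, and its anchored cost $A$ satisfies*

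$$A^{1/z}\le\kappa^{1/z}+\varepsilon .$$

*Proof.* The optimal center of a part that contains an anchor lies within distance $\tau$ of it, since otherwise the $W$ copies alone would cost at least $B$. As $2\tau<\eta$, no part contains two anchors. If there are at most $k$ parts, each therefore contains exactly one.

Now move each center to its anchor. The anchors pay nothing, and each of the other $n_0$ distances grows by at most $\tau$. By Minkowski's inequality, $A^{1/z}\le\kappa^{1/z}+\tau n_0^{1/z}\le\kappa^{1/z}+\varepsilon$. ∎

**Lemma 2.2.** *Assume $\rho(k)<\infty$. For every dataset $X$ and distinct centers $\mu_1,\dots,\mu_k$, some tree with one center per leaf has anchored cost at most $\rho(k)\sum_{x\in X}\min_c\|x-\mu_c\|^z$.*

*Proof.* Call the last sum $R$. After adding any number of copies of the centers to $X$, the unconstrained optimum is at most $R$, so some tree has cost at most $\rho(k)R$. Apply Lemma 2.1 with $B=\rho(k)R+1$. For every $\varepsilon>0$, we obtain a tree with one center per leaf and $A^{1/z}\le(\rho(k)R)^{1/z}+\varepsilon$. Since $A$ takes finitely many values, the claim follows. ∎

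## 3 LOCKING A CLUSTERING

> **Outline.** Section 3.1 introduces the two inputs of the reduction, a geometric gadget and a combinatorial problem. Section 3.2 combines them into one dataset, which is analyzed in Section 3.3.

### 3.1 Gadgets and keys

**Definition 3.1.** *A* gadget *consists of a dataset $X\subset\mathbb Z^d$ and $K\ge2$ distinct centers $\mu_1,\dots,\mu_K\in\mathbb Z^d$, such that some point of $X$ is not a center. With $\pi(x)$ the index of a center nearest to $x$, its* reference cost *is*

$$\mathrm{ref}=\sum_{x\in X}\|x-\mu_{\pi(x)}\|^z\ \ge1 .$$

We lock either the first center or all of them. Accordingly, the set $L$ of *locked* centers is always $\{1\}$ or $[K]=\{1,\dots,K\}$.

**Definition 3.2.** *A threshold tree on $\mathbb R^d$* isolates *$L$ if every leaf contains at least one center and no locked center shares its leaf with another center. Charge each $x\in X$ the $z$-th power of its distance to the nearest center in its leaf. The* isolation cost *$\mathrm{iso}_L$ is the least total charge of such a tree.*

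In particular, $\mathrm{iso}_{[K]}\ge\mathrm{tree}_K(X)$.

**Definition 3.3.** *An instance of* Partitioned Hitting Set *consists of disjoint nonempty sets $V_1,\dots,V_v$ with union $V$, and a nonempty family $\mathcal C$ of subsets of $V$. A* solution *picks one element of each $V_j$ so that every $C\in\mathcal C$ contains a picked element.*

This problem contains SAT: take for $V_j$ the two literals of variable $j$, and for $\mathcal C$ the clauses. It also contains Hitting Set with solution size $v$: take for each $V_j$ a copy of the universe, and replace each set by the union of its copies. It is therefore NP-hard, and W[2]-hard with parameter $v$ [Cygan et al., 2015].

### 3.2 Construction

Take a gadget, a set $L$, an integer $B$ with $1\le B\le\mathrm{iso}_L$, a rational $\varepsilon\in(0,1)$ and an instance of Partitioned Hitting Set. We append to $\mathbb R^d$ a set $F$ of new coordinates, called *tags*:

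- a *name* for each center $c\in\{2,\dots,K\}$ (center $1$ has no name);
- a *key* $(c,u)$ for each $c\in L$ and $u\in V$.

A point is described by its *position* in $\mathbb R^d$ and by the tags it carries. A tag coordinate equals

$$\eta=\frac{\varepsilon}{B\,|L|\,|\mathcal C|\,|F|}$$

if the point carries the tag, and $0$ otherwise. The dataset $Y$ is listed in Table 3.1.

| Point | Position | Tags | Copies |
|---|---|---|---|
| data point, for $x\in X$ | $x$ | name of $\pi(x)$ | $1$ |
| main anchor, for $c\in[K]$ | $\mu_c$ | name of $c$ | $W$ |
| key anchor, for $c\in L$, $j\in[v]$ | $\mu_c$ | name of $c$, keys $\{c\}\times V_j$ | $W$ |
| sentinel, for $c\in L$, $C\in\mathcal C$ | $\mu_c$ | all names, keys $\{c\}\times C$ | $B$ |

Table 3.1: The locked dataset $Y$.

The number of clusters is the number of anchors,

$$k=K+v|L|. \tag{3.1}$$

Anchors are at mutual distance at least $\eta$, and we take for $W$ the least integer allowed by Lemma 2.1. With all copies listed explicitly, the size of $Y$ is polynomial in $B$, $1/\varepsilon$ and the sizes of the inputs.

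Intuitively, a cut on a name extracts one cluster perfectly, but it also drags along every sentinel that is still present. The sentinels must therefore be removed first, by cuts on keys. The number of leaves allows only one such cut for each key anchor.

### 3.3 Analysis

**Theorem 3.1.** *The dataset $Y$ has the following properties.*

*(a) If the instance of Partitioned Hitting Set has a solution, some tree with one anchor per leaf has anchored cost at most $\mathrm{ref}+\varepsilon$.*

*(b) From any tree with at most $k$ leaves and cost less than $(1-\varepsilon)^zB$, a solution can be computed in polynomial time.*

*Proof.* (a) Let $u_1,\dots,u_v$ be a solution. Cut successively on the keys $(c,u_j)$, for $c\in L$ and $j\in[v]$, always continuing on the left. Each cut splits off one key anchor, together with some sentinels at the same position. Since every $C$ is hit, no sentinel remains afterwards. Then cut successively on the names $2,\dots,K$.

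Each data point $x$ ends with the main anchor of $\pi(x)$, which carries the same tags. The data points thus pay $\mathrm{ref}$ in total. Each copy of a sentinel pays at most $(\eta|F|)^z\le\eta|F|$, so the sentinels pay at most $\varepsilon$ in total.

(b) Let $T$ be such a tree. By Lemma 2.1, each leaf contains exactly one anchor. Since $B\ge1$, the anchored cost satisfies $A^{1/z}<(1-\varepsilon)B^{1/z}+\varepsilon\le B^{1/z}$, that is,

$$A<B. \tag{3.2}$$

Every cut has anchors on both sides. In particular, a cut on a tag sends to the right exactly those points of its node that carry the tag. Two facts follow.

(i) A key $(c,u)$ with $u\in V_j$ is carried by a single anchor, the key anchor $(c,j)$. The right child of a cut on this key is therefore the leaf of that anchor. All data points and main anchors go left.

(ii) An internal node that contains a key anchor of $c$ also contains the main anchor of $c$. Indeed, only a cut on a key can separate them, and by (i) such a cut sends the key anchor to a leaf.

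For $c\in L$, let $U_c$ be the set of all $u\in V$ such that the key $(c,u)$ is cut on the path from the root to the main anchor of $c$. By (i), $U_c$ contains at most one element of each $V_j$, because the key anchor $(c,j)$ can leave this path only once. If some $U_c$ hits all of $\mathcal C$, we complete it arbitrarily into a solution.

Assume then, for contradiction, that for every $c\in L$ some $C_c\in\mathcal C$ is disjoint from $U_c$.

*No name is cut at a node that contains a locked main anchor.* Otherwise, take such a node of least depth, and let $c'$ be the name that it cuts. Its ancestors contain the same anchor, so none of them cuts a name.

The node contains the main anchor of some locked center $c\ne c'$. If $L=\{1\}$, this holds because center $1$ has no name. If $L=[K]$, it follows from (ii), because the left child contains an anchor that does not carry the name $c'$.

The sentinel $(c,C_c)$ has the same position as the main anchor of $c$, and none of its tags has been cut above the node. It therefore reaches the node, where it goes right. All anchors on that side have position $\mu_{c'}$. Its $B$ copies then pay at least $B\|\mu_c-\mu_{c'}\|^z\ge B$, contradicting (3.2).

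*The cuts on positions isolate $L$.* We derive from $T$ a tree $T'$ on $\mathbb R^d$. Starting at the root, keep every cut on a position, replace every cut on a key by its left subtree, and stop at leaves and at cuts on names. By (i), data points and main anchors are routed in $T'$ as in $T$.

Every visited node contains a main anchor. This is true of the root, and it is preserved by cuts on keys by (i), and by cuts on positions by (ii). By the previous step, a stopping node that contains a locked main anchor is a leaf of $T$, and so contains no other anchor. Hence $T'$ isolates $L$.

Finally, consider a data point $x$. Its anchor in $T$ belongs to its stopping node. If that node is a leaf, this anchor is a main anchor. Otherwise, by (ii), it has the position of a main anchor of the node. In both cases, $x$ pays in $T$ at least its charge in $T'$. Thus $A\ge\mathrm{iso}_L\ge B$, again contradicting (3.2). ∎

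Theorem 3.1 applies equally when the anchors are supplied as given centers, since (a) bounds the anchored cost from above and (b) bounds the cost from below.

Moreover, the solvable instances are almost perfectly explainable. Suppose that a solution exists and that $\mathrm{ref}+\varepsilon<B$. Lemma 2.1 then applies to an optimal unconstrained partition, whose anchored cost is at least $\mathrm{ref}$. This gives

$$(1-\varepsilon)^z\,\mathrm{ref}\ \le\ \mathrm{opt}_k(Y)\ \le\ \mathrm{tree}_k(Y)\ \le\ (1+\varepsilon)\,\mathrm{ref}. \tag{3.3}$$

## 4 HARDNESS IN POLYNOMIAL TIME

> **Outline.** We lock a single center and reduce from SAT. Section 4.1 treats $k$-means and Section 4.2 treats $k$-medians. Section 4.3 strengthens the lock so that it resists additional leaves.

### 4.1 $k$-means

**Theorem 4.1.** *For every $\delta>0$, explainable $k$-means is NP-hard to approximate within $(\frac13-\delta)k$, with or without given centers. Finding such an approximation remains hard under the promise that $\mathrm{tree}_k\le(1+o(1))\,\mathrm{opt}_k$.*

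*Proof.* Let $P$ be a prime. Following Gamlath et al. [2021], index $d=P(P-1)$ coordinates by the pairs $(a,b)$ of residues modulo $P$ with $a\ne0$. For $c\in[P]$, define

$$\nu_c(a,b)=(ac+b)\bmod P\ \in\{0,\dots,P-1\}.$$

In each coordinate, the vectors $\nu_c$ take each value exactly once. For $c\ne c'$, as $(a,b)$ varies, the pair $(\nu_c(a,b),\nu_{c'}(a,b))$ runs once through all ordered pairs of distinct values. Writing $\mathbf 1$ for the all-ones vector, we get

$$\langle\nu_c-\nu_{c'},\mathbf 1\rangle=0,\qquad \|\nu_c-\nu_{c'}\|^2=D^2:=\frac{dP(P+1)}6 . \tag{4.1}$$

The gadget has the $P$ centers $\mu_c=2\nu_c$ and the $2P$ points $\mu_c\pm\mathbf 1$. By (4.1), each point is at squared distance $d$ from its own center and $4D^2+d$ from every other center. Thus $\mathrm{ref}=2Pd$.

Let $L=\{1\}$. The root cut of a tree that isolates $L$ has centers on both sides, so its threshold lies in $[2r,2r+2)$ for some integer $0\le r\le P-2$. In the coordinate being cut, the centers with values $2r$ and $2r+2$ each own a point with value $2r+1$. These two points go to the same side, so one of them is separated from its center. We may therefore take $B=4D^2$, and

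$$\frac{B}{\mathrm{ref}}=\frac{P+1}{3}.$$

Given a formula with $v$ variables, choose a prime $P\in[v^2,2v^2]$ and set $\varepsilon=1/v$. The dataset $Y$ has polynomial size, and $k=P+v$. By Theorem 3.1, its optimal tree cost is at most $(1+\varepsilon)\,\mathrm{ref}$ if the formula is satisfiable, and at least $(1-\varepsilon)^2B$ otherwise. The quotient of these bounds is $(\frac13-o(1))k$.

For the last claim, satisfiable formulas meet the promise by (3.3). On these, Theorem 3.1(b) turns an approximate tree into a satisfying assignment. ∎

### 4.2 $k$-medians

**Theorem 4.2.** *For every $\delta>0$, explainable $k$-medians is NP-hard to approximate within $(1-\delta)\ln k$, with or without given centers.*

*Proof.* We use the hitting-set example of Gupta et al. [2023], on a universe small enough for a deterministic construction. Fix an integer $q\ge3$. Given a formula with $v$ variables, let $s=\lceil q\ln v\rceil$ and $d=qs$.

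We first build a family $\mathcal S$ of $s$-subsets of $[d]$ such that every $s$-subset of $[d]$ is disjoint from some member of $\mathcal S$. A uniformly random $s$-subset avoids a given one with probability

$$\prod_{i=0}^{s-1}\Big(1-\frac{s}{d-i}\Big)\ \ge\ \Big(1-\frac1{q-1}\Big)^s\ \ge\ e^{-s/(q-2)} .$$

At each step, we can therefore add a set that avoids at least this fraction of the $s$-subsets not yet avoided. There are at most $2^d$ of them initially, so the greedy procedure ends with $|\mathcal S|\le d\,e^{s/(q-2)}$. By exhaustive search, it runs in time $2^{O(d)}=v^{O(q^2)}$.

The centers of the gadget are $\mu_1=0$ and the indicator vectors of the members of $\mathcal S$. Its points are the unit vectors $e_1,\dots,e_d$. Each is at distance $1$ from $\mu_1$ and at least $s-1$ from every other center, so $\mathrm{ref}=d$.

Let $L=\{1\}$, and consider the path to $\mu_1$ in a tree that isolates $L$. Every threshold on this path lies in $[0,1)$. The coordinates cut on it must hit every member of $\mathcal S$, so there are more than $s$ of them. For each such coordinate $i$, the point $e_i$ is separated from $\mu_1$. We may therefore take $B=s(s-1)$, which gives $B/\mathrm{ref}=(s-1)/q$.

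Since $v\le e^{s/q}$, we have $k=1+|\mathcal S|+v\le(d+2)e^{s/(q-2)}$, and hence $\ln k\le(1+o(1))s/(q-2)$. With $\varepsilon=1/v$, Theorem 3.1 yields a gap of at least $(1-2/q-o(1))\ln k$. It remains to choose $q>2/\delta$. ∎

In both theorems, a good tree yields an assignment that can be checked. By Markov's inequality, a randomized algorithm achieving these ratios in expectation would thus imply NP = RP. With given centers, the guarantee $1+H_{k-1}$ of random thresholds is therefore asymptotically optimal, even against the best tree.

### 4.3 Additional leaves

A few additional leaves would break the lock of Section 3, since they could be used to set the sentinels aside. We prevent this with more sentinels and with the following form of the PCP theorem.

**Fact** [Feige, 1998]. *There is $\beta\in(0,1)$ such that, for formulas with three literals per clause and five occurrences of each variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.*

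**Theorem 4.3.** *There is a constant $\gamma>0$ with the following property. Let $t=t(k)$ be an integer function, computable in time polynomial in $k$, with $1\le t\le\gamma k$ for large $k$. For $k$-means, it is NP-hard to find a tree with at most $k+t$ leaves and cost at most $(\gamma k/t)\,\mathrm{tree}_k$.*

*Proof.* Let $\gamma=\min(\beta/24,1/1600)$. Take a formula as above, with $v$ variables and $5v/3$ clauses. Set $k=4v$ and $h=4t$, and choose a prime $P\in[v,2v]$. For large $v$,

$$2t\le\beta v/3,\qquad h\le P-1 .$$

Add unused variables until there are $k-P$ variables in all.

We build the dataset of Table 3.1 with $L=\{1\}$, from the centers $\nu_c$ of (4.1) and the points $\nu_c\pm h\mathbf 1$. Only the sentinels change. There is now one sentinel for each clause $C$ and each name $c$. It has position $\nu_1$ and carries the keys of $C$ and the single name $c$.

We choose $\eta$ inverse polynomial and small enough that the sentinels pay at most $1$ in total when charged to anchors at position $\nu_1$. We choose $W$ according to Lemma 2.1 with $B=tD^2/2$ and $\varepsilon=1$.

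If the formula is satisfiable, the tree from the proof of Theorem 3.1(a) has $k$ leaves and cost at most $2Pdh^2+1\le33Pdt^2$. We claim that in the other case, every tree with at most $k+t$ leaves costs at least $tD^2/2$. The theorem follows, since

$$\frac{tD^2/2}{33Pdt^2}=\frac{P+1}{396\,t}>\frac{\gamma k}{t}.$$

Suppose that some tree contradicts the claim. We may assume that none of its leaves is empty. By Lemma 2.1, the anchors lie in distinct leaves.

*Counting pieces.* Let *group* $c$ consist of all points with position $\nu_c$ or $\nu_c\pm h\mathbf 1$. A *piece* is a nonempty intersection of a leaf with a group. It is *spare* if it contains no anchor. Exactly $k$ pieces are not spare.

By (4.1), points of different groups are at squared distance at least $D^2$. The cost of $m$ points in one cluster is $1/m$ times the sum of their pairwise squared distances. A leaf with $m$ pieces therefore costs at least $(m-1)D^2/2$. Consequently, the number of pieces exceeds the number of leaves by less than $t$, and

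$$\text{there are fewer than }2t\text{ spare pieces.} \tag{4.2}$$

Follow the main anchor of center $1$ from the root. Stop at the first node that is a leaf, or that cuts a position with anchors on both sides. The cuts met before stopping split off disjoint subtrees, and we examine these cuts first.

*Cuts on keys.* If both literals of a variable are cut, the second cut splits off no anchor, and so creates a spare piece. By (4.2), this happens for fewer than $2t\le\beta v/3$ variables.

It follows that some clause $C$ has none of its literals cut. Otherwise, discard one literal of each doubly cut variable and make the remaining cut literals true. The resulting assignment would violate fewer than $5\beta v/3$ clauses, which is impossible.

*Cuts on names.* A cut on the name $c$ splits off the sentinel $(C,c)$ but no anchor of group $1$, and so creates a spare piece. There are thus fewer than $2t$ such cuts. Each removes at most one main anchor, and no other cut before the stopping node removes any.

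*The stopping node.* At most $2t-1$ main anchors are missing from this node. It is therefore not a leaf, and it cuts a position at a threshold in $[r,r+1)$ for some integer $0\le r\le P-2$.

At least $h+1$ centers take a value in $[r-h+1,r+h]$ in the coordinate being cut. Each of them has a data point on the opposite side of the threshold. Discard center $1$ and the centers whose main anchor is missing. At least $2t+1$ groups remain, each with a data point outside the leaf of its only anchor. This gives more than $2t$ spare pieces, contradicting (4.2). ∎

Up to polylogarithmic factors, this matches the guarantee $O((k/t)\log^2k\log\log k)$ of Makarychev and Shan [2022].

## 5 THE PRICE AS AN APPROXIMATION THRESHOLD

> **Outline.** We now lock every center, which allows any dataset to serve as a gadget. Section 5.1 shows that no algorithm improves asymptotically on the price. Section 5.2 gives an algorithm that attains it.

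An algorithm runs in *fixed-parameter time* if it takes time $f(k)N^{O(1)}$ on inputs of size $N$, for some computable $f$. This includes all polynomial-time algorithms.

### 5.1 Lower bound

**Theorem 5.1.** *Fix $p$ and $z$, and let $\alpha$ be a computable function. Assume one of the following:*

*(a) $\rho(k)\le k^{O(1)}$ and $\alpha(k)=o(\rho(k))$;*

*(b) $\rho(k)\le k^{o(1)}$ and, for some $\delta\in(0,1)$, $\alpha(k)\le(1-\delta)\rho(k)$ for all large $k$.*

*Then no algorithm running in fixed-parameter time has ratio $\alpha$, unless FPT = W[2].*

*Proof.* We first show that for every $v\ge1$ there is a $K\ge2$ with

$$\alpha\big((v+1)K\big)<\rho(K). \tag{5.1}$$

Suppose that this fails for some $v$. In case (a), we get $\rho((v+1)K)/\rho(K)\to\infty$, so $\rho$ grows faster than every polynomial along the powers of $v+1$. In case (b), this quotient is eventually at least $1/(1-\delta)$, so $\rho$ grows at least like a positive power along the same sequence. Both conclusions contradict the assumptions.

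Let $k=(v+1)K$. By (5.1), some dataset $X$ satisfies $\mathrm{tree}_K(X)>\alpha(k)\,\mathrm{opt}_K(X)>0$. Perturb its entries to rational numbers, preserving all equalities and strict inequalities within each coordinate. The partitions induced by trees do not change, and their costs vary continuously. Choose $K$ distinct rational centers that are nearly optimal, and scale everything by a large common denominator. We obtain a gadget, an integer $B\ge1$ and a rational $\varepsilon\in(0,1)$ such that

$$B<\mathrm{iso}_{[K]},\qquad \alpha(k)\,(\mathrm{ref}+\varepsilon)<(1-\varepsilon)^zB. \tag{5.2}$$

These are strict inequalities between computable reals. We can thus find such a triple by enumerating all candidates with increasing precision, in a time that is a computable function of $v$ alone.

Now take an instance of Partitioned Hitting Set with parameter $v$, and build $Y$ with $L=[K]$. By (3.1), the number of clusters is $k$, which depends only on $v$. The size of $Y$ is at most a computable function of $v$ times a fixed polynomial in the size of the instance.

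Run the approximation algorithm on $Y$, and apply the extraction procedure of Theorem 3.1(b) to its output. If a solution exists, then by Theorem 3.1(a) and (5.2) the output has cost less than $(1-\varepsilon)^zB$, so a solution is found. Since solutions can be checked, this decides a W[2]-hard problem in fixed-parameter time. ∎

By the results reviewed in Section 2.2, the growth condition of case (a) holds whenever $z=p$, and in particular for $k$-means. That of case (b) holds whenever $z=1$, and in particular for Euclidean $k$-medians. Neither case requires the value of the price to be known.

### 5.2 Upper bound

**Theorem 5.2.** *Let $z=p$. Given a dataset $X$ and $k$ distinct centers, write $R=\sum_{x\in X}\min_c\|x-\mu_c\|^p$. In fixed-parameter time, one can compute a tree with one center per leaf and anchored cost at most*

$$\Big(1+\big(1+\tfrac2k\big)\big(1+\rho(k)^{1/p}\big)\Big)^pR .$$

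*Proof.* Let $n=|X|$ and $\varepsilon=1/k$, and let $\pi(x)$ be the index of a center nearest to $x$. We reduce the number of features, then the number of thresholds, and finally enumerate.

*Features.* Associate with coordinate $i$ the vector $w_i$ whose entries are the $\binom k2$ numbers $|\mu_{c,i}-\mu_{c',i}|^p$ and the number $\sum_x|x_i-\mu_{\pi(x),i}|^p$. By Carathéodory's theorem for cones,

$$\sum_iw_i=\sum_{i\in I}\lambda_iw_i$$

for some set $I$ of at most $k^2$ coordinates and some $\lambda_i>0$. These can be computed in polynomial time as a basic solution of a linear system.

The weighted norm $\|y\|_*=(\sum_{i\in I}\lambda_i|y_i|^p)^{1/p}$ on $\mathbb R^I$ preserves all distances between centers, and $\sum_x\|x-\mu_{\pi(x)}\|_*^p=R$. Rescaling coordinates does not change which partitions are induced by trees, so Lemma 2.2 applies to this norm.

*Thresholds.* For $i\in I$, let $r_i=\max_x|x_i-\mu_{\pi(x),i}|$, and let $J=\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$. Consider the grid formed by the values

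$$\mu_{c,i}\quad\text{and}\quad\mu_{c,i}\pm r_i(1+\varepsilon)^{-j},\qquad c\in[k],\ 0\le j\le J .$$

Round $x_i$ to the nearest grid value $\tilde x_i$, breaking ties downwards. The centers do not move, and

$$|\tilde x_i-x_i|\le\varepsilon|x_i-\mu_{\pi(x),i}|+\varepsilon r_i/n .$$

Since $r_i^p\le\sum_x|x_i-\mu_{\pi(x),i}|^p$, Minkowski's inequality in each coordinate gives

$$\sum_x\|\tilde x-\mu_{\pi(x)}\|_*^p\le(1+2\varepsilon)^pR .$$

By Lemma 2.2, some tree $T$ on the coordinates $I$, with one center per leaf, satisfies

$$\sum_x\|\tilde x-\mu_{T(\tilde x)}\|_*^p\le\rho(k)(1+2\varepsilon)^pR ,$$

where $T(y)$ is the index of the center in the leaf of $y$. We may move its thresholds to midpoints of consecutive grid values, after which $T(x)=T(\tilde x)$ for all $x\in X$. Since distances between centers are the same in both norms, Minkowski's inequality yields

$$\Big(\sum_x\|\mu_{\pi(x)}-\mu_{T(x)}\|^p\Big)^{1/p}\le(1+2\varepsilon)\big(1+\rho(k)^{1/p}\big)R^{1/p}.$$

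One more application, in the original space, shows that $T$ meets the stated bound.

*Enumeration.* There are $O(k^4\log(nk))$ candidate cuts, and hence at most $(O(k^4\log(nk)))^k$ candidate trees. As $(\ln n)^k\le k!\,n$, this number is at most $f(k)\,n$ for a computable $f$. Among the candidates with one center per leaf, we return the one of least anchored cost on $X$. ∎

**Corollary 5.3.** *For $k$-means and for $k$-medians, ratio $O(\rho(k))$ is achievable in fixed-parameter time. No computable ratio $o(\rho(k))$ is, unless FPT = W[2].*

*Proof.* Both unconstrained problems admit polynomial-time constant-factor approximations [Jain and Vazirani, 2001]. Applying Theorem 5.2 to the resulting centers gives a tree of cost $O(\rho(k))\,\mathrm{opt}_k\le O(\rho(k))\,\mathrm{tree}_k$. The lower bound is Theorem 5.1(a). ∎

## 6 CONCLUSIONS

In the worst case, competing against the best tree is essentially no easier than competing against the best unconstrained clustering. For $k$-means, we raised the hardness of approximation from logarithmic to linear in $k$, which answers the question of Gupta et al. [2023]. For $k$-medians with given centers, we determined the leading constant. We also showed that additional leaves help little beyond the known guarantees, and that a running time depending arbitrarily on $k$ cannot beat the order of the price.

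Two limitations remain. First, a factor $O(\log\log k)$ separates Theorem 4.1 from the polynomial-time guarantee of Gupta et al. [2023]. This gap is tied to the price itself: by Theorem 5.1, a polynomial-time $O(k)$-approximation would imply $\liminf_k\rho(k)/k<\infty$, unless FPT = W[2]. Second, our locks use centers that nearly coincide. Our results do not settle the approximability of datasets made of exactly $k$ well-separated clusters.
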